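# A Short Proof of the Complexity of Active Set Identification by Screening Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndiaye, Fercoq and Salmon showed that gap safe screening finds the optimal active set after a number of iterations that depends on the solver only through its convergence rate. Their proof uses a descent lemma whose step size is tuned separately in three regimes. We replace this lemma by two subgradient inequalities, which contain no free parameter and give one identification criterion for all three regimes. We also correct some of the original constants and show by examples that they needed correcting.

## 1 Introduction

A Lasso solution involves few features, and a support vector machine involves few observations. Safe screening rules [5] certify that a variable is irrelevant, so that the solver can drop it. The gap safe rules [6, 8] do this with a ball that contains the dual solution and shrinks with the duality gap.

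The main result of Ndiaye, Fercoq and Salmon [9] bounds the time at which this ball has discarded every inactive variable. It holds for any solver, when the regularizer is strongly convex, has a bounded domain, or satisfies an error bound condition. The proof adapts a lemma of Dünner, Forte, Takáč and Jaggi [4]. It moves from the iterate to an auxiliary point with a step size $s\in[0,1]$, estimates the decrease of the objective, rewrites this estimate in terms of the gap, and chooses $s$ in each regime.

This note makes two contributions.

- We prove the result without an auxiliary point or a step size. A supergradient of the dual objective at the center of the ball directly bounds how far the ball reaches from the dual solution (Lemma 2). Each regime then requires only an estimate of one distance (Theorem 3).
- We compare the outcome with [9] bound by bound. In each regime it is at least as strong as what the argument of [9] establishes. Where our formulas ask for more than the printed ones, we give counterexamples to the printed ones.

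The proof is contained in Sections 2 and 3. Section 4 is not needed for it.

**Notation.** Norms are Euclidean, and $\mathcal B(\theta,r)$ is a closed ball. The matrix $X\in\mathbb R^{n\times p}$ has spectral norm $\sigma$. Its columns are partitioned into groups $g\in\mathcal G$, with submatrices $X_g$. We write $\iota_S$ for the convex indicator of a set $S$, and call a function $\nu$-smooth if its gradient is $\nu$-Lipschitz.

We use the following textbook facts about a proper closed convex function $h$ and its conjugate $h^*$ [2, Theorems 4.20, 5.8, 5.24 and 5.26].

- **(F1)** $v\in\partial h(z)\iff z\in\partial h^*(v)\iff h(z)+h^*(v)=\langle v,z\rangle$.
- **(F2)** For $v\in\partial h(z)$, the difference $h(z')-h(z)-\langle v,z'-z\rangle$ is at least $\frac\mu2\|z'-z\|^2$ if $h$ is $\mu$-strongly convex, with $\mu\ge0$. It is at least $\frac1{2\nu}\|\nabla h(z')-\nabla h(z)\|^2$ if $h$ is $\nu$-smooth.
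- **(F3)** $h$ is $\nu$-smooth if and only if $h^*$ is $1/\nu$-strongly convex.

## 2 General framework

Let $f:\mathbb R^n\to\mathbb R$ be convex and $\nu$-smooth. Let $\Omega(\beta)=\sum_g\Omega_g(\beta_g)$ be proper, closed and $\mu_\Omega$-strongly convex, where $\mu_\Omega=0$ is allowed. The primal and dual objectives are
$$
P(\beta)=f(X\beta)+\Omega(\beta),\qquad D(\theta)=-f^*(-\theta)-\Omega^*(X^\top\theta).
$$
Assume that $P$ has a minimizer $\hat\beta$, and set $\hat\theta=-\nabla f(X\hat\beta)$. Optimality means $X^\top\hat\theta\in\partial\Omega(\hat\beta)$. Hence (F1) and weak duality give $P(\hat\beta)=D(\hat\theta)=\max D$.

Fix $\mu_D>0$ such that $D$ is $\mu_D$-strongly concave. By (F3), one can always take $\mu_D=1/\nu$.

### 2.1 Active sets

For each group, fix $\beta_g^\star$ such that $V_g=\operatorname{int}\partial\Omega_g(\beta_g^\star)$ is nonempty. The groups that survive screening with a region $\mathcal R\subset\mathbb R^n$ are
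$$
\mathcal A_{\mathcal R}=\{g\in\mathcal G: X_g^\top\mathcal R\not\subset V_g\}.
$$
The *optimal active set* is $\mathcal A=\mathcal A_{\{\hat\theta\}}$, and $\mathcal Z$ is its complement. We say that $\mathcal R$ *identifies* $\mathcal A$ if $\mathcal A_{\mathcal R}=\mathcal A$.

As observed in [9], a group $g\in\mathcal Z$ can be discarded because $d=\hat\beta_g-\beta_g^\star$ vanishes. Indeed, $X_g^\top\hat\theta\in\partial\Omega_g(\hat\beta_g)$, while $X_g^\top\hat\theta+\epsilon d\in\partial\Omega_g(\beta_g^\star)$ for small $\epsilon>0$. Monotonicity of the subdifferential gives $\epsilon\|d\|^2\le0$.

The set $U=\{\theta:X_g^\top\theta\in V_g\text{ for all }g\in\mathcal Z\}$ is open and contains $\hat\theta$. So the *margin*
$$
\delta=\tfrac12\operatorname{dist}(\hat\theta,\mathbb R^n\setminus U)
$$
is positive. It equals the constant $\delta_{\mathcal Z}$ of [9]. To see this, write $\mathbb R^n\setminus U$ as the union of the half-spaces $\{\theta:\langle\theta,X_gd\rangle\ge\sup_{v\in V_g}\langle v,d\rangle\}$ over $g\in\mathcal Z$ and $\|d\|=1$. The ratios defining $\delta_{\mathcal Z}$ are the distances from $\hat\theta$ to these half-spaces.

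**Lemma 1.** *If $\mathcal R$ contains $\hat\theta$ and all its points are at distance less than $2\delta$ from $\hat\theta$, then $\mathcal R$ identifies $\mathcal A$.*

*Proof.* From $\hat\theta\in\mathcal R$ we get $\mathcal A\subset\mathcal A_{\mathcal R}$. From $\mathcal R\subset U$ we get the reverse inclusion. ∎

In particular, regions that contain $\hat\theta$ and whose diameters tend to zero identify $\mathcal A$ in finite time. If $\delta=\infty$, identification is immediate, so we assume $\delta<\infty$.

### 2.2 The gap safe ball

For $\beta\in\operatorname{dom}P$ and $\theta\in\operatorname{dom}D$, the *gap safe ball* [6, 8] is $\mathcal B(\theta,r)$, where
$$
\frac{\mu_D}2r^2=\operatorname{Gap}(\beta,\theta)=P(\beta)-D(\theta).
$$
It contains $\hat\theta$, because (F2) applied to $-D$ at its minimizer gives $\frac{\mu_D}2\|\theta-\hat\theta\|^2\le D(\hat\theta)-D(\theta)\le\operatorname{Gap}(\beta,\theta)$.

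## 3 When does the gap safe ball identify the active set?

### 3.1 An identification criterion

Given $\beta\in\operatorname{dom}P$, write
$$
\theta=-\nabla f(X\beta),\qquad \mathcal E=P(\beta)-P(\hat\beta),\qquad t=\|\theta-\hat\theta\|.
$$
By Lemma 1, the gap safe ball identifies $\mathcal A$ as soon as $r+t<2\delta$. We estimate $r$ and $t$ together.

**Lemma 2.** *We have*
$$
\frac{t^2}{2\nu}+\frac{\mu_\Omega}2\|\beta-\hat\beta\|^2\le\mathcal E, \tag{1}
$$
*and, for every $u\in\partial\Omega^*(X^\top\theta)$,*
$$
\frac{\mu_D}2(r^2+t^2)\le\mathcal E+\sigma t\,\|u-\beta\|. \tag{2}
$$

*Proof.* Add (F2) for $f$ at $X\hat\beta$ and (F2) for $\Omega$ at $\hat\beta$. The subgradients are $-\hat\theta$ and $X^\top\hat\theta$, so the linear terms cancel and leave (1).

By (F1), $X\beta\in\partial f^*(-\theta)$. Thus $X(u-\beta)$ is a subgradient of $-D$ at $\theta$, and (F2) gives
$$
D(\hat\theta)-D(\theta)+\frac{\mu_D}2t^2\le\langle X(u-\beta),\theta-\hat\theta\rangle\le\sigma t\,\|u-\beta\|.
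$$
Adding $\mathcal E=P(\beta)-D(\hat\theta)$ to both sides gives (2). ∎

Now $t\le\sqrt{2\nu\mathcal E}$ by (1), and $(r+t)^2\le2(r^2+t^2)$. Therefore the ball identifies $\mathcal A$ whenever
$$
\boxed{\ \mathcal E+\sigma\|u-\beta\|\sqrt{2\nu\mathcal E}<\mu_D\delta^2.\ } \tag{3}
$$

### 3.2 Complexity bounds

Let $(\beta_k)$ be any sequence in $\operatorname{dom}P$, with associated $\theta_k$, $r_k$ and $\mathcal E_k$. Put $m=\mu_D\delta^2$.

**Theorem 3.** *Assume one of the following conditions, and define $M$ accordingly.*

**(a)** *$\mu_\Omega>0$. Set $K=\sigma^2\nu/\mu_\Omega$ and $M=2(1+K)$.*

**(b)** *$\operatorname{dom}\Omega$ lies in a ball of radius $L$. Set $M=2+8\nu\sigma^2L^2/m$.*

**(c)** *There are $L_*,\gamma_P>0$ and $u_k\in\partial\Omega^*(X^\top\theta_k)$ such that, for all $k$,*
$$
\|u_k-\hat\beta\|\le L_*\|X^\top(\theta_k-\hat\theta)\|,\qquad \frac{\gamma_P}2\|\beta_k-\hat\beta\|^2\le\mathcal E_k.
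$$
*Set $C'=4\sigma^2(L_*^2\sigma^4\nu^2+1)/\gamma_P$ and $M=1+\sqrt{2\nu C'}$.*

*Then $\mathcal B(\theta_k,r_k)$ identifies $\mathcal A$ whenever $M\mathcal E_k<m$. In particular, for $\kappa,\gamma>0$, it does so for all*
$$
k>\frac1\kappa\log\frac{M\mathcal E_0}{m}\quad\text{if }\mathcal E_k\le e^{-\kappa k}\mathcal E_0,
\qquad\quad
k>\Big(\frac{MC}{m}\Big)^{1/\gamma}\quad\text{if }\mathcal E_k\le \frac C{k^\gamma}.
$$

*Proof.* Drop the index $k$ and suppose $M\mathcal E<m$. We check (3).

(a) By (F3), $\Omega^*$ is $1/\mu_\Omega$-smooth. Take $u=\nabla\Omega^*(X^\top\theta)$, and note that $\hat\beta=\nabla\Omega^*(X^\top\hat\theta)$. By Cauchy–Schwarz and (1),
$$
\|u-\beta\|\le\frac{\sigma t}{\mu_\Omega}+\|\beta-\hat\beta\|\le\sqrt{\frac{2(K+1)\mathcal E}{\mu_\Omega}}.
$$
The left side of (3) is at most $\big(1+2\sqrt{K(K+1)}\big)\mathcal E\le M\mathcal E$.

(b) The closed function $\Omega-\langle X^\top\theta,\cdot\rangle$ has a bounded domain, so it has a minimizer $u$. Then $u\in\partial\Omega^*(X^\top\theta)$ and $\|u-\beta\|\le2L$. The hypothesis gives $\mathcal E<m$ and
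$$
8\nu\sigma^2L^2\mathcal E<m^2-2m\mathcal E\le(m-\mathcal E)^2.
$$
Taking square roots yields (3).

(c) Smoothness gives $t\le\nu\sigma\|\beta-\hat\beta\|$, so
$$
\sigma\|u-\beta\|\le\sigma(L_*\sigma^2\nu+1)\|\beta-\hat\beta\|\le\sqrt{C'\mathcal E}.
$$
The left side of (3) is at most $M\mathcal E$. ∎

In all three cases $\theta_k$ is dual feasible, so it is not rescaled. The complexity proofs of [9] likewise take their rescaling factor equal to 1. For the screening of observations, apply the theorem to the dual problem, exchanging the roles of $f$ and $\Omega$.

**Related works.** The framework, the margin, the three regimes and the estimates of $\|u-\beta\|$ in (b) and (c) come from [9]. The descent lemma used there is [4, Lemma 1], which is close to an argument of Bach [1]. Sun and Bach [11] also derive identification times from a rate for the gap.

The bound $t^2\le2\nu\mathcal E$ is known. With primal and dual exchanged, it is used to recover primal solutions in dual gradient methods; see [3] and [10, Lemma 2.2]. It also follows from [12, Theorem 4.1]. The idea of passing from this distance to objective values appears in [3] and [10, Lemma 2.3]. Liu, Lodi and Shafiee [7, Theorem 3.9] use it to transfer the rate of any solver to the dual objective, under additional growth and polyhedrality assumptions and with unspecified constants in the statement. What we add is the joint estimate (2) and the resulting criterion (3).

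## 4 Comparison with the original results

### 4.1 Iteration counts

We refer to the formulas printed in the September 2020 arXiv version of [9], and ignore rounding to integers.

| Regime | Printed in [9] | Theorem 3 |
|---|---|---|
| (a), linear rate | $\frac1\kappa\log\frac{2(1+K)\mathcal E_0}{m}$ | the same |
| (b), sublinear rate | $\big(\frac{8\nu\sigma^2L^2C}{m^2}\big)^{1/\gamma}$ | $\big(\frac{8\nu\sigma^2L^2C}{m^2}+\frac{2C}m\big)^{1/\gamma}$ |
| (c), sublinear rate | $\big(\frac{2\sqrt{2\nu C'}\,C}{m}\big)^{1/\gamma}$ | $\big(\frac{(1+\sqrt{2\nu C'})C}{m}\big)^{1/\gamma}$ |

There are two differences: the additive terms in (b) and (c), and the powers of $\sigma$ inside $K$ and $C'$. Both examples below use $f=\frac12\|\cdot\|^2$, $\nu=\mu_D=1$ and a parameter $c\ge1$, and have $\hat\beta=0$ and $\hat\theta=0$.

**The additive terms.** The step sizes chosen in [9] lie in $[0,1]$ only if $\mathcal E\le2\nu\sigma^2L^2$ in (b), and only if $\nu C'\ge2$ in (c). In these ranges Theorem 3 is the stronger result.

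For (c), this is visible in the table, and it remains true whenever $2\nu C'\ge1$. For (b), the argument of [9] leads to the condition $32\nu\sigma^2L^2\mathcal E<m^2$, with 32 in place of the printed 8. Together with $\mathcal E\le2\nu\sigma^2L^2$, it implies $\mathcal E<m/4$ and then $M\mathcal E<3m/4$.

Lemma 2 also gives the printed bound (b) exactly, with the constant 8, when $1/\nu\le\mu_D\le\sigma L/\delta$. Indeed, suppose $8\nu\sigma^2L^2\mathcal E<m^2$. Then $t^2\le2\nu\mathcal E<\delta^2/4$, and (2) gives $r^2<\delta^2/4+2\delta^2$. Hence $r+t<2\delta$.

Without any restriction, both printed bounds fail.

*Example 1.* Take $n=p=1$, $X=1$, $\beta^\star=0$ and
$$
\Omega(\beta)=\max(-2c\beta,\,2c^2\beta)+\iota_{[-1,1]}(\beta).
$$
Then $U=(-2c,2c^2)$ and $\delta=c$. Conditions (b) and (c) hold with $L=L_*=1$ and $\gamma_P=4c$, so $C'=2/c$.

Let $\beta_k=1$ for $k\le N$ and $\beta_k=0$ afterwards. Then $\mathcal E_k\le3c^2N/k$. For $k\le N$ we have $\theta_k=-1$ and $r_k\ge\sqrt{2\mathcal E_k}>2c$, so identification has not occurred by iteration $N$. The printed bounds are $24N/c^2$ and $12N/\sqrt c$, which are arbitrarily small fractions of $N$ for large $c$.

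**The powers of $\sigma$.** In [9], $K$ is printed with $\sigma$ instead of $\sigma^2$, and $C'$ with $L_*^2\sigma^2$ instead of $L_*^2\sigma^4$. In [4], the symbol $\sigma$ denotes the squared spectral norm, which agrees with our $K$. The printed powers cannot be kept.

*Example 2.* Take $n=p=2$, $X=cI$, singleton groups, $\beta^\star=(0,1)$ and
$$
\Omega(x,y)=2c|x|+\iota_{(-\infty,1]}(y)+\frac c2(x^2+y^2).
$$
Then $\mathcal Z=\{1\}$, $U=(-2,2)\times\mathbb R$ and $\delta=1$. We can take $\mu_\Omega=c$, $L_*=1/c$ and $\gamma_P=c^2$. The printed constants are $K=1$ and $C'=8$.

For $\beta_k=(0,e^{-k/2}/c)$ we have $\mathcal E_k=e^{-k}\mathcal E_0$ with $\mathcal E_0\le1$. So the printed iteration counts in (a) and (c) stay bounded as $c\to\infty$. However, $r_k^2\ge2\Omega^*(X^\top\theta_k)=ce^{-k}$, and identification requires $r_k<2$. It therefore needs $k>\log(c/4)$.

### 4.2 Duality gap certificates

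The intermediate gap estimates of [4, 9] were not needed above, but the same inequalities recover them.

Take $\mu_D=1/\nu$ in (2), and let $R\ge\sigma\|u-\beta\|$. Then
$$
\operatorname{Gap}(\beta,\theta)\le\mathcal E+Rt-\frac{t^2}{2\nu}.
$$
The step size of [9] is admissible when $2\mathcal E\le\nu R^2$. In that case the right side increases on $0\le t\le\sqrt{2\nu\mathcal E}$, so $\operatorname{Gap}(\beta,\theta)\le R\sqrt{2\nu\mathcal E}$. The choices $R=2\sigma L$ and $R=\sqrt{C'\mathcal E}$ give the certificates of [9] for (b) and (c).

In case (a), use (F2) for $f^*$ at $-\theta$ and the smoothness of $\Omega^*$ at $X^\top\hat\theta$. With (1), they give
$$
D(\hat\theta)-D(\theta)\le\sigma t\|\beta-\hat\beta\|-\frac{t^2}{2\nu}+\frac{\sigma^2t^2}{2\mu_\Omega}
\le\frac{\nu\sigma^2}2\|\beta-\hat\beta\|^2+\frac{\sigma^2t^2}{2\mu_\Omega}\le K\mathcal E.
$$
Thus $\operatorname{Gap}(\beta,\theta)\le(1+K)\mathcal E$. In particular, the iteration count in (a) also ensures $r_k<\delta$, the sufficient condition used in [9].

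### 4.3 Unbounded domains

For regularizers with unbounded domain, [9] invokes the Lipschitzing trick of [4]. The gap is computed with $\Omega+\iota_B$, where $B$ is a closed ball of radius $L$ containing $\hat\beta$ and the iterates. This leaves $\hat\theta$, $\theta_k$ and $\mathcal E_k$ unchanged. Lemma 2 does not use separability, so case (b) applies with $\mu_D=1/\nu$ and the original screening tests.

## 5 Conclusion

The identification time of gap safe screening follows from two subgradient inequalities. The first, at the primal solution, locates the center of the ball. The second, at that center, bounds how far the ball extends. The three regularity assumptions of [9] enter only through the distance $\|u-\beta\|$, so any other bound on that distance gives an identification time through (3).
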